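# Bias, Trace and Leave-One-Out: A Short Proof of Posterior Consistency for Sketched and Stacked Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives an elementary proof of the consistency theorem of Gailliot, Kal, Peng and Guhaniyogi for stacked Gaussian process (GP) regression with sketched predictors near a compact manifold. The original argument applies a posterior contraction theorem to noiseless predictors and then couples two posteriors. We instead compute the posterior risk for the observed predictors. A finite net of the manifold bounds the in-sample risk, and a leave-one-out identity carries the bound over to random design. No contraction theorem, concentration inequality or coupling is needed, and the constants are free of the ambient and sketching dimensions. The proof also dispenses with two row-sum conditions in the original statement, one of which cannot hold on a compact manifold.

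**Keywords:** Gaussian processes, leave-one-out identity, manifold regression, posterior consistency, sketching, stacking.

## 1 Introduction

We study regression of a scalar response on a predictor
$$x=t+\eta\in\mathbb R^p,$$
where $t=\phi(o)$ lies on an unknown compact manifold $\mathcal O$ and $\eta$ is off-manifold noise. Gailliot et al. [2], building on [4], compress $x$ with $K$ random matrices, fit a conjugate GP to each compressed dataset, and combine the fits by stacking [12]. Their main result, Theorem 2.4, states that the stacked posterior concentrates at a Lipschitz true regression function $f_0$. It concerns the squared exponential kernel with fixed tuning parameters, under both fixed and random design.

One route to such results is the general theory of posterior contraction, based on tests and small ball probabilities. In this way van der Vaart and van Zanten [10] treat fixed kernels, and Yang and Dunson [14] treat predictors lying exactly on a manifold, with a prior on the length-scale. The proof in [2] combines [14] with the random embedding theorem of [1]. It then passes from clean to noisy predictors through a Gaussian coupling, a matrix square-root inequality and a perturbation bound for kernel matrices.

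A second route uses conjugacy to reduce the problem to kernel ridge regression, and then relies on eigenfunction bounds and concentration inequalities [13, 7]. We also use conjugacy, but our method is closest to the leave-one-out analyses of ridge estimators by Zhang [15] and by Mourtada and Rosasco [6], from which we take the use of exchangeability. The leave-one-out identity is classical [3]. So are the Lipschitz extension formula [5] and the Stone–Weierstrass argument for the Gaussian kernel [9]. Our contribution is to combine these devices into a bound for the whole posterior that is uniform over designs and sketches.

This differs from the proof in [2] in two respects. **First**, only the posterior that is actually computed appears, so no clean-manifold theorem or stability lemma is required. **Second**, the row-sum conditions behind that stability lemma disappear. This matters because those conditions contradict the compactness of $\mathcal O$, which the same proof also uses.

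Section 2 sets out the model and states the results. Section 3 compares our assumptions with those of [2], and Section 4 concludes. Proofs are in the Appendix.

## 2 Our Approach: Direct Calculation of the Posterior Risk

### 2.1 Data and Sketching Matrices

The data $\mathcal D$ consist of
$$x_i=t_i+\eta_i,\qquad y_i=\mu_i+\epsilon_i,\qquad t_i\in\mathcal O,\quad i=1,\dots,n.$$
The errors $\epsilon_i$ are i.i.d. $N(0,\xi_0^2)$ with $\xi_0>0$, and are independent of the design $(t_i,\eta_i)_{i\le n}$. We allow either of the two response models in [2]: $\mu_i=f_0(t_i)$ for all $i$, or $\mu_i=f_0(x_i)$ for all $i$. Under *fixed design* the pairs $(t_i,\eta_i)$ are arbitrary, and we condition on them if they are random. Under *random design* they are i.i.d. from a law $G$, which may depend on $n$.

The *distortion* $\Lambda(P)$ of a matrix $P\in\mathbb R^{m\times p}$ is the least $\Lambda\in[1,\infty]$ such that
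$$\Lambda^{-1}\|t-t'\|\le\|Pt-Pt'\|\le\Lambda\|t-t'\|\qquad\text{for all }t,t'\in\mathcal O.$$

### 2.2 Prior and Posterior Moments

Fix a sketch $P$ and constants $\theta,\psi>0$. Put $z_i=Px_i$ and $\delta_\theta(z,z')=e^{-\theta\|z-z'\|^2}$. The fitted model is
$$y_i\mid f,\xi^2\overset{\text{ind}}{\sim} N(f(z_i),\xi^2),\qquad f\mid\xi^2\sim GP(0,\xi^2\psi^2\delta_\theta),\qquad\pi(\xi^2)\propto\xi^{-2}.$$
Write
$$C=(\delta_\theta(z_i,z_j))_{i,j},\qquad\kappa(z)=(\delta_\theta(z_i,z))_i,\qquad R=(I+\psi^2C)^{-1},\qquad S=I-R=\psi^2CR.$$
Then $0\preceq R,S\preceq I$ and $S\preceq\psi^2C$. Define
$$a(z)=\psi^2R\kappa(z),\qquad v(z)=\psi^2-\psi^2\kappa(z)^Ta(z).$$
The posterior of $\xi^2$ is inverse gamma with parameters $n/2$ and $y^TRy/2$. For $n\ge3$,
$$f(z)\mid\xi^2,\mathcal D\sim N\big(a(z)^Ty,\ \xi^2v(z)\big),\qquad E(\xi^2\mid\mathcal D)=\frac{y^TRy}{n-2}\le\frac{\|y\|^2}{n-2}.\tag{1}$$
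In the fitted model with $\xi=1$, $v(z)$ is the variance of $f(z)-a(z)^Ty$, and the independent errors contribute $\|a(z)\|^2$ to it. Hence
$$\|a(z)\|^2\le v(z)\le\psi^2\qquad\text{for all }z.\tag{2}$$

Now fix $K$, and let $f_k$ be a posterior draw from the model with sketch $P_n^{(k)}$ and constants $\theta^{(k)},\psi^{(k)}$. The joint law $\Pi(\cdot\mid\mathcal D)$ of these draws may be any law with these marginals. The weights $w_k\ge0$ sum to one and may depend on the data in any way. With $\bar f(x)=\sum_kw_kf_k(P_n^{(k)}x)$, the loss is
$$\Delta=\frac1n\sum_{i=1}^n\{\bar f(x_i)-f_0(x_i)\}^2\qquad\text{or}\qquad\Delta=\int\{\bar f(x)-f_0(x)\}^2\,dG$$
under fixed or random design, respectively.

### 2.3 Theoretical Analysis

We work under the following assumptions, for each $k$.

- **(H1)** $\mathcal O$ is compact, and $f_0:\mathbb R^p\to\mathbb R$ is Lipschitz.
- **(H2)** The sketches are independent of the design and the errors, and $\Lambda(P_n^{(k)})=O_P(1)$.
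- **(H3)** $\max_i\|\eta_i\|=o_P(1)$ and $\max_i\|P_n^{(k)}\eta_i\|=o_P(1)$.
- **(H4)** Under random design, $\int\{f_0(t+\eta)-f_0(t)\}^2\,dG\to0$.

Assumptions (H1) and (H3) are used in the proof in [2], and (H2) is the embedding property invoked there. Assumption (H4) is the random-design form of the last step of that proof. It is automatic when $G$ does not depend on $n$, and in general it is necessary for the conclusion. Section 3 gives the details.

Let $L\ge1$ bound the diameter of $\mathcal O$, $\sup_{\mathcal O}|f_0|$ and the Lipschitz constant of $f_0$. For $r\in(0,1]$, let $N$ be the size of an $r$-net of $\mathcal O$. Constants $c$ depend only on $(L,\theta,\psi,\xi_0)$, while constants $M$ may also depend on $(r,N)$. Both may change from line to line. For a given sketch $P$, we measure the off-manifold noise by
$$e^2=\{f_0(t+\eta)-f_0(t)\}^2+\min(1,\|P\eta\|^2),$$
and write $e_i\ge0$ for the value of $e$ at $(t_i,\eta_i)$.

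The proof has two steps:

- **(A)** The in-sample bias $R\mu$ and the degrees of freedom $\operatorname{tr}S$ are small for every design near $\mathcal O$.
- **(B)** These two quantities control the posterior risk under either design.

**Lemma 1 (Bias and trace).** *Assume (H1) and $\Lambda(P)\le L$. For every design and every $r\in(0,1]$,*
$$\|R\mu\|^2+\operatorname{tr}S\le cnr^2+M\Big(1+\sum_{i=1}^ne_i^2\Big).$$

**Lemma 2 (Posterior risk).** *Assume (H1), and let $K=1$, $n\ge3$ and $P$ be nonrandom with $\Lambda(P)\le L$. Put $\rho_n=n^{-1}\sum_ie_i^2$ under fixed design and $\rho_n=\int e^2\,dG$ under random design. Averaging over the data and the posterior draw, for every $r\in(0,1]$,*
$$E\Delta\le cr^2+M(n^{-1}+\rho_n).$$

Markov's inequality now gives the main result.

**Theorem 3.** *Under (H1)–(H4), for either design and every $\zeta>0$,*
$$\Pi(\Delta>\zeta\mid\mathcal D)\to0\quad\text{in probability as }n\to\infty.$$

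No constant involves $p$ or $m$. The theorem therefore remains true when $p$, $m$, $\mathcal O$ and $f_0$ vary with $n$, provided $L$ and, for each $r$, the net size $N$ stay bounded.

## 3 Sensitivity to the Assumptions

This section relates (H1)–(H4) to the statement in [2]. It is not used in the proof of Theorem 3.

### 3.1 The Row-Sum Conditions

With $u_i=Pt_i$, Theorem 2.4 of [2] also assumes that
$$A_n=\max_i\sum_j\|u_i-u_j\|e^{-\theta\|u_i-u_j\|^2/2}\quad\text{and}\quad B_n=\max_i\sum_je^{-\theta\|u_i-u_j\|^2/2}$$
are $O_P(1)$. Compactness enters through the clean-manifold lemma used in its proof. The sketches there satisfy $\|P\|\le1$, so $B_n\ge n\exp\{-\theta\operatorname{diam}(\mathcal O)^2/2\}$. Thus compactness and $B_n=O_P(1)$ cannot both hold. Theorem 3 makes no use of this conflict, since it assumes nothing about $A_n$ or $B_n$.

Keeping the row-sum conditions and dropping compactness would make the statement false. Take $p=m=K=1$, $P=\pm1$, $f_0=0$ and $x_i=t_i=Di$ for a large constant $D$. Then $A_n$ and $B_n$ are bounded, and diagonal dominance gives $C\succeq I/2$. Hence $S\succeq\lambda I$ with $\lambda=\psi^2/(2+\psi^2)$. The posterior of $(f(z_i))_i$ is symmetric about $Sy$. With posterior probability at least $1/2$, therefore,
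$$\Delta\ge\|Sy\|^2/n\ge\lambda^2\|y\|^2/n,$$
and the right side tends to $\lambda^2\xi_0^2>0$.

### 3.2 The Sketching Condition

The sketches of [2] retain a set $\mathcal I$ of coordinates and apply an $m\times|\mathcal I|$ standard Gaussian matrix with orthonormalized rows. The proof there uses the assertion that, with probability tending to one, distances on $\mathcal O$ are preserved up to factors $1\pm\varepsilon_n$ for some $\varepsilon_n<1$.

For a fixed $\mathcal O\subset\mathbb R^p$, this assertion implies the distortion bound in (H2). Indeed, there are finitely many pairs $(m,\mathcal I)$, and each pair used infinitely often must give $\Lambda<\infty$ almost surely. If $p$ grows, the same implication holds when $\varepsilon_n$ stays away from one.

Such an assertion requires that screening does not collapse $\mathcal O$ and that $m$ is large enough. Under these provisos it follows from Whitney's projection argument [11], which we give in the covering form of [8].

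**Lemma 4.** *Let $\mathcal O$ be a compact smooth $d$-dimensional submanifold. Suppose that $x\mapsto x_{\mathcal I}$ is injective on $\mathcal O$ and on its tangent spaces, and that $2d<m\le|\mathcal I|$. Then the sketch above has $\Lambda(P)<\infty$ almost surely.*

For fixed $p$, Theorem 3 also covers a set $\mathcal I$ selected from the data, provided it satisfies the conditions of Lemma 4 with probability tending to one. To see this, draw $K$ sketches in advance for each of the finitely many such sets, and give weight zero to those not selected.

### 3.3 The Random-Design Condition

Given (H1) and (H3), condition (H4) holds if $f_0$ is bounded, if the noise is uniformly bounded, or if $\int\|\eta\|^2dG\to0$. It also holds if $G$ does not depend on $n$, since (H3) then forces $\eta=0$. It cannot be weakened.

**Lemma 5.** *Under random design and (H1)–(H3), the conclusion of Theorem 3 implies (H4).*

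For example, let $f_0$ be the first coordinate, and let $\eta=(n,0,\dots,0)$ with probability $n^{-2}$ and $\eta=0$ otherwise. Then (H3) holds, but the integral in (H4) equals one, so consistency fails.

## 4 Conclusion and Future Work

Consistency of sketched and stacked GP regression follows from one deterministic bound on the smoothing matrix and one leave-one-out identity. The argument uses the manifold only through its compactness and its distortion under the sketch.

Like the theorem in [2], our result holds $\theta$ and $\psi$ fixed and gives no rate. It would be useful to treat parameters chosen by marginal likelihood, and to allow data-driven screening when $p$ grows.

## Appendix

### Proof of Lemma 1

Let $s_1,\dots,s_N\in\mathcal O$ be an $r$-net. The kernel is translation invariant, so we may assume $s_1=0$.

*Trace.* Assign each $t_i$ to a nearest net point. This splits the indices into at most $N$ nonempty blocks $J$. For $i,j$ in the same block, $\|z_i-z_j\|\le2Lr+\|P\eta_i\|+\|P\eta_j\|$, and so
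$$1-C_{ij}\le\min(1,\theta\|z_i-z_j\|^2)\le c(r^2+e_i^2+e_j^2).$$
Let $H$ be the orthogonal projection that averages a vector over each block. Using $S\preceq I$ on its range and $S\preceq\psi^2C$ on the orthogonal complement,
$$\operatorname{tr}S\le N+\psi^2\operatorname{tr}\{(I-H)C\}=N+\psi^2\sum_J\frac1{|J|}\sum_{i,j\in J}(1-C_{ij})\le N+cnr^2+c\sum_ie_i^2.$$

*Bias.* The function
$$F(z)=\min_{t\in\mathcal O}\{f_0(t)+L^2\|z-Pt\|\}$$
is $L^2$-Lipschitz. Since $|f_0(t)-f_0(t')|\le L^2\|Pt-Pt'\|$ on $\mathcal O$, it satisfies $F(Pt)=f_0(t)$ there. In particular $|F(0)|\le L$.

Let $V$ be the span of $Ps_1,\dots,Ps_N$, and let $B$ be the closed ball of radius $L^2$ about $0$ in $V$. There is a finite sum
$$g=\sum_lb_l\,\delta_\theta(\cdot,q_l),\quad q_l\in V,\qquad\text{with}\qquad\sup_B|g-F|\le r,\quad\sum_l|b_l|\le M.\tag{3}$$
Indeed, $\delta_\theta(z,q)$ is a positive multiple of $e^{-\theta\|z\|^2}e^{2\theta\langle z,q\rangle}$. The exponentials $e^{2\theta\langle z,q\rangle}$, $q\in V$, span an algebra that contains the constants and separates points of $B$. By Stone–Weierstrass, sums of this form are dense in $C(B)$.

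For the uniform bound $M$, identify $V$ with a Euclidean space of dimension at most $N$. By Arzelà–Ascoli, the $L^2$-Lipschitz functions on $B$ that are bounded by $L$ at $0$ have a finite $r/2$-net. In each dimension, fix an approximant within $r/2$ of each member of this net. Taking $M$ to be the largest of the finitely many sums $\sum_l|b_l|$ proves (3).

For $t\in\mathcal O$, let $u\in B$ be the orthogonal projection of $Pt$ onto $V$. Then $\|Pt-u\|\le Lr$, and Pythagoras' theorem gives $g(Pt)=e^{-\theta\|Pt-u\|^2}g(u)$. As $|g(u)|\le|F(u)|+1\le c$,
$$|g(Pt)-f_0(t)|\le|g(Pt)-g(u)|+|g(u)-F(u)|+|F(u)-F(Pt)|\le cr.$$
By (3), both $\sup|g|$ and the Lipschitz constant of $g$ are at most $M$. Hence $|g(z_i)-g(Pt_i)|\le Me_i$. Also $|\mu_i-f_0(t_i)|\le e_i$, so
$$|\mu_i-g(z_i)|\le cr+Me_i.$$
Finally, $(g(z_i))_i=\sum_lb_l\kappa(q_l)$, and (2) gives $\|R\kappa(q)\|=\|a(q)\|/\psi^2\le1/\psi$. Since $\|R\|\le1$,
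$$\|R\mu\|\le cr\sqrt n+M\Big(\sum_ie_i^2\Big)^{1/2}+\frac1\psi\sum_l|b_l|.$$
Squaring completes the proof. ∎

### Proof of Lemma 2

Let $\Delta'$ be the loss with the mean response in place of $f_0(x)$. These two targets differ by at most $e$, so $\Delta\le2\Delta'+2\rho_n$. It suffices to bound $E\Delta'$.

Condition on the design and put $\hat\rho=n^{-1}\sum_{i\le n}e_i^2$. Since $|\mu_i|\le L+e_i$, (1) gives $E\xi^2\le c(1+\hat\rho)$. By (1) and (2), for any point $z$ and number $\mu_*$,
$$\begin{aligned}E\{f(z)-\mu_*\}^2&=\{\mu_*-a(z)^T\mu\}^2+\xi_0^2\|a(z)\|^2+v(z)E\xi^2\\&\le\{\mu_*-a(z)^T\mu\}^2+c\,v(z)+c\hat\rho.\end{aligned}\tag{4}$$

*Fixed design.* The vector $a(z_i)$ is the $i$th column of $S$, and $v(z_i)=\{\psi^2C(I-S)\}_{ii}=S_{ii}$. Averaging (4) over the pairs $(z_i,\mu_i)$ gives
$$E\Delta'\le\frac cn\big(\|R\mu\|^2+\operatorname{tr}S\big)+c\rho_n.$$
Now apply Lemma 1.

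*Random design.* Draw one more independent pair from $G$, so that $E\Delta'=E\{f(z_{n+1})-\mu_{n+1}\}^2$. Let $\tilde C,\tilde R,\tilde S,\tilde\mu$ be built from all $n+1$ points. Let $a=a(z_{n+1})$ and $v=v(z_{n+1})$ be built from the first $n$. By the definitions of $a$ and $v$,
$$(I+\psi^2\tilde C)\binom{-a}{1}=\binom{0}{1+v}.$$
So the last row of $\tilde R$ is $(-a^T,1)/(1+v)$, which gives
$$\mu_{n+1}-a^T\mu=(1+v)(\tilde R\tilde\mu)_{n+1},\qquad v=(1+v)\tilde S_{n+1,n+1}.$$
Insert these in (4), use $v\le\psi^2$, and average over the $n+1$ exchangeable points:
$$E\Delta'\le c\,E\big\{(\tilde R\tilde\mu)_{n+1}^2+\tilde S_{n+1,n+1}\big\}+c\rho_n=\frac c{n+1}E\big(\|\tilde R\tilde\mu\|^2+\operatorname{tr}\tilde S\big)+c\rho_n.$$
Now apply Lemma 1 to the $n+1$ points. ∎

### Proof of Theorem 3

Let $\mathbb P$ be the joint law of the sketches, the design, the responses and the posterior draws. The expectation of $\Pi(\Delta>\zeta\mid\mathcal D)$ is $\mathbb P(\Delta>\zeta)$, so it suffices to show that $\Delta\to0$ in $\mathbb P$-probability. By convexity, $\Delta$ is at most the largest of the $K$ single-model losses. We may therefore take $K=1$.

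Under fixed design, (H1) and (H3) give $\rho_n=o_P(1)$. Under random design, $E\rho_n$ is the integral in (H4) plus $E\min(1,\|P_n\eta_1\|^2)$, so again $\rho_n=o_P(1)$.

Condition on $P_n$, and under fixed design also on the design. Lemma 2 and Markov's inequality yield
$$\mathbb P(\Delta>\zeta)\le\mathbb P\{\Lambda(P_n)>L\}+\mathbb P(M\rho_n>r^2)+\frac{(c+1)r^2+M/n}{\zeta}.$$
Let $n\to\infty$, then $r\to0$, and then $L\to\infty$. ∎

### Proof of Lemma 4

Let $\Gamma$ be the Gaussian matrix before orthonormalization, so that $Px=0$ exactly when $\Gamma x_{\mathcal I}=0$. Let $W$ consist of the nonzero secants $t-t'$ and the nonzero tangent vectors of $\mathcal O$. The set $\{x_{\mathcal I}:x\in W\}$ omits $0$. It is a countable union of pieces, each bounded away from $0$ and each a Lipschitz image of a bounded subset of $\mathbb R^{2d}$.

Cover one piece by $O(h^{-2d})$ balls of radius $h$ centered in it, and fix an integer $j$. If $\|\Gamma\|\le j$ and $\Gamma$ vanishes at a point of the piece, then $\|\Gamma q\|\le jh$ at some center $q$. This has probability $O(h^{m-2d})$, which tends to $0$ with $h$. Hence, almost surely, $P$ has no zero in $W$.

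Every limit of unit secants is a unit secant or a unit tangent vector. By compactness, $\|Px\|$ is therefore bounded away from zero on unit secants. Together with $\|P\|\le1$, this gives $\Lambda(P)<\infty$. ∎

### Proof of Lemma 5

Let $U=\{\|\eta\|>1\}$. By (H3), $\{1-G(U)\}^n\to1$, so $nG(U)\to0$. By (H1) and (H3), $\|y\|^2=O_P(n)$. Equations (1) and (2) then give
$$\sup_zE\{f_k(z)^2\mid\mathcal D\}\le2(\psi^{(k)})^2\|y\|^2=O_P(n).$$
Hence $\int_U\bar f(x)^2dG\to0$ in probability. If $\Delta\to0$ in probability as well, the nonrandom quantity
$$\int_Uf_0(x)^2dG\le2\Delta+2\int_U\bar f(x)^2dG$$
tends to zero. The integral in (H4) is at most
$$L^2\int\min(1,\|\eta\|^2)\,dG+2\int_Uf_0(x)^2dG+2L^2G(U),$$
and all three terms tend to zero. ∎
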